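# Capturing Median-of-Means Attention: Sharp Limits for Smooth Kernels and Known Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Median-of-means (MoM) attention splits $N$ tokens into $B$ blocks and answers each query from the block whose key density estimate is the median. Its robustness has been inferred from that of the median density estimate, which survives the corruption of nearly $B/2$ blocks. We show that the attention fails much earlier. We assume i.i.d. keys with a smooth density in fixed dimension, a smooth kernel with sufficient decay, and parameters for which the density estimate converges at a polynomial rate. The blocks are disjoint, and the attacker knows them and the key density.

As $B\to\infty$, an attacker who prepares $r$ blocks without seeing the clean keys can have them selected on an expected fraction $2\Phi(r/\sqrt B)-1+o(1)$ of the queries, where $\Phi$ is the normal distribution function. No such attacker does better. When $B$ grows polynomially in $N$, an attacker who sees every key still needs $B^{1/2-o(1)}$ blocks. No choice of $B$ and bandwidth in our regime tolerates more than order $N^{2/3}$ outliers. For the Gaussian kernel and outlier positions fixed in advance, the exponent $2/3$ is exact.

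## 1 Introduction

Self-attention can be written as a ratio of kernel sums, which suggests making it robust with tools from density estimation. Han et al. [1] develop this idea in several forms. One is MoM attention, which finds the block with the median denominator and reuses that block in the numerator. Their Theorem 1 bounds the error of the denominator when there are fewer than about $B/2$ outliers. Their Remark 1 takes this as a justification of the attention mechanism.

The denominator only needs the median *value* to be accurate. The numerator needs the median *block* to be clean. These requirements conflict, because a corrupted block with an unusually accurate density estimate is unusually likely to be the median. Its values then enter the output unchecked.

In this paper, we determine the cost of this conflict under the assumptions of Section 2. We construct a decoy block whose density estimate follows the population median of the clean estimates at all queries at once. A large multiple of $\sqrt B$ copies captures most queries (Theorem 1). For polynomially many blocks, inspecting the clean keys cannot improve the exponent $1/2$ (Theorem 2). In terms of tokens, the limit is $N^{2/3}$ outliers (Theorem 3), whereas the density guarantee allows $N^{1-\epsilon}$.

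**Related Work on Median-of-Means:** The MoM kernel density estimator is due to Humbert et al. [2], and Lovas and Tukora [3] extend it to mixing sequences. De Juan and Mazuelas [4] prove matching bounds for MoM mean estimation under adversarial contamination. Liu and Gao [5] find minimax rates for contaminated density estimation. These results concern the estimated value. We know of no earlier bound on how often MoM attention selects a corrupted block.

**Other Square-Root Phenomena:** It is classical that about $\sqrt B$ voters are pivotal in a majority vote [6, 7], and our calculation at a single query is a version of this fact. Getting selected by appearing central is an idea from attacks on distributed learning [8]. Two things are new here. One fixed set of keys is made pivotal at all queries simultaneously. We also bound what an attacker gains by fitting the realized median as a function of the query. This second question is related to the supremum of Brownian local time over families of curves, studied by Bass and Burdzy [9].

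## 2 Median-of-Means Attention from a Selection Perspective

The tokens $(k_j,v_j)$, $j\in[N]$, are divided into disjoint blocks $I_1,\dots,I_B$ of size $S$, where $B=2B_0+1$. For a kernel $K$ and an inverse bandwidth $R$, the *score* of block $b$ at a query $q\in\mathbb R^D$ is
$$F_b(q)=\sum_{j\in I_b}K(R(q-k_j)).$$
Put $n=S/R^D$, so that $F_b/n$ is the block's density estimate. Order the blocks by score, breaking ties by index. MoM attention *selects* the block $b$ in position $B_0+1$ and returns
$$\widehat h(q)=\frac{\sum_{j\in I_b}v_jK(R(q-k_j))}{F_b(q)}.\tag{1}$$
We set the output to zero if the denominator vanishes.

**Assumption 1.** The dimension $D$, a number $\alpha>0$, and $K,p,\nu$ below are fixed as $N\to\infty$.

- The kernel $K$ is smooth, its derivatives of all orders are bounded and integrable, $\int K=1$, and $|K(u)|\le C(1+|u|)^{-1/\alpha}$.
- The clean keys are i.i.d. with a smooth density $p$ whose derivatives of all orders are bounded.
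- The query law $\nu$ has a bounded density and is supported on a finite union $Q$ of disjoint closed axis-parallel cubes on which $p>0$.
- $R\ge N^\alpha$ and $n\ge N^\alpha$.

The bound in Theorem 1 of [1] is a negative power of $R$ plus a multiple of $\sqrt{\log R/n}$. The last condition therefore says that this bound decays polynomially.

The Gaussian kernel qualifies for every $\alpha$. The Fourier kernel $\prod_i\phi(\sin u_i/u_i)$ of [1], normalized to integral one, qualifies when $\phi$ is smooth and vanishes at zero to order at least $1/\alpha$. Any query law absolutely continuous with respect to $p$ is a total variation limit of admissible laws, so our limits for the captured fraction also hold for $\nu=p$.

**Attackers.** An attacker knows $p$, $K$, $R$ and the blocks, and replaces the tokens in a set $\mathcal O$. A block is *touched* if it meets $\mathcal O$. We distinguish three increasingly powerful types.

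- An *oblivious* attacker chooses $\mathcal O$ and the new tokens independently of the clean keys.
- A *fixed-position* attacker chooses $\mathcal O$ in advance and the new tokens after seeing the clean keys. This covers the contamination model of [2], on which the analysis in [1] is based.
- An *adaptive* attacker makes all choices after seeing the clean keys.

One outlier suffices for an adaptive attacker to spoil a given query. We therefore use a more lenient criterion, the expected captured fraction
$$\operatorname{cap}=\mathbb E\,\nu\{q:\text{the block selected at }q\text{ is touched}\}.$$
At an uncaptured query, (1) uses only clean tokens. If $K\ne0$ almost everywhere, unbounded outlier values make (1) arbitrarily large at almost every captured query with a nonzero denominator.

Constants $c,C>0$ depend only on the fixed objects, and inequalities are asserted for sufficiently large $N$.

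## 3 Limits on the Robustness of Median-of-Means Attention

### 3.1 Corrupting Blocks

For independent uniform signs $\xi_i$, define
$$\Pi(B,r)=\mathbb P(|\xi_1+\dots+\xi_{B-r}|<r)\asymp\min\{1,r/\sqrt B\}.$$

**Theorem 1.** *Under Assumption 1, uniformly in $1\le r\le B$, the supremum of $\operatorname{cap}$ over oblivious attacks touching at most $r$ blocks is*
$$(1+o(1))\,\Pi(B,r).$$
*This value is attained asymptotically by replacing $r$ whole blocks. The attack can make the output equal any prescribed vector at every captured query.*

**Remark 1.** As $B\to\infty$, we have $\Pi(B,r)=2\Phi(r/\sqrt B)-1+o(1)$. Thus $2\sqrt B$ blocks capture about 95% of the queries. The theorem also covers fixed $B$: one block out of five captures $3/8$ of them in the limit.

An adaptive attacker could try to follow the realized median, using some corrupted blocks to steer it toward others. The next theorem limits the gain.

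**Theorem 2.** *Suppose Assumption 1 holds and $B\ge N^\alpha$. For every $\eta>0$, every adaptive attack touching at most $r$ blocks satisfies*
$$\operatorname{cap}\le C_\eta\,rB^{-1/2+\eta}.$$

### 3.2 Corrupting Tokens

**Theorem 3.** *Suppose Assumption 1 holds, and let $m^*=\min\{B,N/\sqrt B\}$. Consider attacks with at most $m\le N$ outliers.*

*(a) If $m/m^*\to\infty$, some oblivious attack has $\operatorname{cap}\to1$.*

*(b) Every oblivious attack has $\operatorname{cap}\le Cm/m^*$.*

*(c) Suppose also that $B\ge N^\alpha$ and that $K$ decays faster than every power. For every $\eta>0$, every fixed-position attack satisfies*
$$\operatorname{cap}\le C\frac mB+C_\eta\Big(1+\frac m{R^D}\Big)B^{-1/2+\eta}.$$

**Remark 2.** We always have $m^*\le B^{1/3}(N/\sqrt B)^{2/3}=N^{2/3}$. By (a), no tuning within Assumption 1 tolerates $m\gg N^{2/3}$ outliers.

Conversely, fix $\gamma<2/3$ and use the Gaussian kernel with $B\asymp N^{2/3}$ and $n=N^\alpha$. For small enough $\alpha$ and $\eta$, part (c) gives $\operatorname{cap}\to0$ against $N^\gamma$ fixed-position outliers. Hence $2/3$ is the exact tolerance exponent in that model.

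### 3.3 Comparison with Other Attention Mechanisms

**Proposition 1.** *(a) Suppose Assumption 1 holds, $K\ge0$, and all values have norm at most one before and after the attack. Any $m$ adaptive replacements change ordinary kernel attention, computed from all $N$ tokens, by at most $Cm/N+Ce^{-cn}$ in expected $L^1(\nu)$ norm.*

*(b) Replace the median by a rank drawn uniformly from the integers in $[B/4,3B/4+1]$, independently of the data and the attack. Any attack touching $r$ blocks then has $\operatorname{cap}\le2r/B$. If fewer than $B/4$ block density estimates at $q$ have error above $\epsilon$, the selected estimate has error at most $\epsilon$.*

**Remark 3.** In the setting of (a), take $N/\sqrt B\ll m\ll N$. Ordinary attention is asymptotically unaffected. By Theorem 1, MoM attention can be forced to return the attacker's vector on a fraction $1-o(1)$ of the queries. With bounded values, the median therefore makes attention less robust. Part (b) shows that randomizing the rank removes the factor $\sqrt B$.

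**Limitations.** The decoy attack needs to know the partition. The density guarantee of [1] holds for such attackers, since its argument only counts touched blocks. The experiments in [1] instead use randomly sampled overlapping subsets, which we do not analyze. Our results are asymptotic in fixed dimension. We do not determine the token threshold for adaptive attackers, or for fixed-position attackers at every individual choice of $B$ and $R$.

## 4 Conclusion and Future Work

For smooth kernels and known disjoint blocks in the regime of Assumption 1, the density guarantee behind MoM attention does not transfer to its output. The tolerated number of blocks drops from order $B$ to order $\sqrt B$, and the tolerated number of tokens is at most of order $N^{2/3}$. Natural next steps are to find the adaptive token threshold and to test rank randomization in trained transformers.

# Supplementary Material

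Throughout, $\delta=N^{-10}$. A function depending on $N$ is *tame* if it and each of its derivatives are bounded uniformly in $N$. Fix an open neighborhood $Q^+$ of $Q$ with compact closure in $\{p>0\}$.

## A The Distribution of a Clean Score

We use two inequalities of Esseen. Let $X$ have characteristic function $\chi$.

- *Concentration* [10]. In dimension one or two, a box with side lengths $a_i$ has probability at most $C(\prod_i a_i)\int_{\{|s_i|\le1/a_i\}}|\chi(s)|\,ds$.
- *Smoothing* [11, Chapter V]. Let $X$ be real. Let $\Psi$ have bounded variation, limits $0$ and $1$ at $-\infty$ and $+\infty$, bounded derivative, and Fourier–Stieltjes transform $\psi$. For every $T>0$,
$$\sup_y|\mathbb P(X\le y)-\Psi(y)|\le C\int_{-T}^T\frac{|\chi(s)-\psi(s)|}{|s|}\,ds+\frac{C\|\Psi'\|_\infty}T.$$

**Lemma 1.** *Let $q\in Q^+$ and $(X,X')=n^{-1/2}\sum_j(K,\partial_1K)(R(q-k_j))$, where the sum contains between $S/2$ and $S$ clean keys. Then*
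$$|\mathbb Ee^{i(sX+\tau X')}|\le e^{-c\min\{s^2+\tau^2,\,n\}}\qquad(|\tau|\le c\sqrt n).\tag{2}$$
*For intervals $A,A'$ with $|A'|\ge n^{-1/4}$,*
$$\mathbb P(X\in A)\le C(|A|+\delta),\qquad \mathbb P(X\in A,\,X'\in A')\le C(|A||A'|+\delta).\tag{3}$$

*Proof.* The functions $1,K,\partial_1K$ are linearly independent. Indeed, the last two are integrable, have integrals $1$ and $0$, and $\partial_1K\not\equiv0$. They remain independent on a large ball $U$.

Let $\omega(s,\tau)$ be the characteristic function of $(K,\partial_1K)(u)$ for $u$ uniform on $U$. This vector is bounded and has nonsingular covariance. Its first coordinate has a nonzero absolutely continuous component, so $|\omega(s,0)|$ is bounded away from one outside any neighborhood of zero. Also $|\omega(s,\tau)-\omega(s,0)|\le C|\tau|$. These facts give
$$1-|\omega(s,\tau)|\ge c\min\{s^2+\tau^2,1\}\qquad(|\tau|\le c).$$

The law of $R(q-k_j)$ dominates $cR^{-D}$ times the uniform law on $U$. Each key therefore contributes a factor of modulus at most $1-cR^{-D}(1-|\omega(s/\sqrt n,\tau/\sqrt n)|)$. Multiplying proves (2), and the concentration inequality gives (3). ∎

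The mean of a clean score is too far from its median when $B$ is large. We locate the median with an Edgeworth expansion.

**Lemma 2.** *Let $F$ be a clean score. There are tame functions $x(q)$ on $Q^+$ and $H(q,y)$ on $Q^+\times\mathbb R$ such that, with*
$$M=\mathbb EF+\sqrt n\,x,\qquad G=(F-M)/\sqrt n,$$
*we have*
$$H(q,0)=\tfrac12,\qquad|\mathbb P(G(q)\le y)-H(q,y)|\le\delta.\tag{4}$$
*Moreover, $M/n$ is tame and tends uniformly to $p$. With $\sigma^2(q)=p(q)\int K^2$, both $H(q,y)-\Phi(y/\sigma(q))$ and its $y$-derivative tend uniformly to zero.*

*Proof.* We have $\log\mathbb Ee^{zF}=nL(z)$, where
$$L(z)=R^D\log\Big(1+R^{-D}\int(e^{zK(u)}-1)p(q-u/R)\,du\Big)=\sum_{j\ge1}\frac{\kappa_j(q)z^j}{j!}$$
is analytic and uniformly bounded on a fixed disc about zero. Each $\kappa_j$ is a polynomial in $R^{-D}$ and the tame functions $\int K(u)^ip(q-u/R)\,du$, so it is tame. Also $\kappa_1\to p$ and $\kappa_2\to\sigma^2$ uniformly.

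Put $Y=(F-\mathbb EF)/\sqrt n$. For $|s|\le n^{1/8}$,
$$\mathbb Ee^{isY}=e^{-\kappa_2s^2/2}\exp\sum_{j\ge3}\frac{\kappa_j(is)^jn^{1-j/2}}{j!}.$$
The sum is $O(|s|^3/\sqrt n)$. Truncate both the sum and the exponential series at a fixed order $J\ge3$. With error $O(|s|n^{-J/8})$, this gives $e^{-\kappa_2s^2/2}P(q,is)$, where $P$ is a polynomial in $is$. Its constant term is one, and its other coefficients are $n^{-1/2}$ times tame functions. This expression is the transform of the tame function
$$\Psi(q,y)=P(q,-\partial_y)\,\Phi\big(y/\sqrt{\kappa_2(q)}\big).$$

For $|s|>n^{1/8}$, both transforms are $O(e^{-cn^{1/4}})$, by (2). Apply the smoothing inequality with $T=N^{11}$. Since $n\ge N^\alpha$, a large fixed $J$ gives $|\mathbb P(Y\le y)-\Psi(q,y)|\le\delta$.

Finally, $\Psi(q,0)=1/2+o(1)$ and $\partial_y\Psi\ge c$ for $|y|\le1$. The equation $\Psi(q,x(q))=1/2$ thus has a unique solution in $[-1,1]$. It tends to zero and is tame by implicit differentiation. Take $H(q,y)=\Psi(q,x(q)+y)$. ∎

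For any block, clean or not, we call $(F_b-M)/\sqrt n$ its *normalized score*. Lemma 2 gives $\partial_yH\ge c$ on each fixed bounded range of $y$.

## B Decoy Blocks and the Proof of Theorem 1

**Lemma 3.** *There are $S$ deterministic keys whose score $F^*$ satisfies $\sup_Q|F^*-M|\le C/B$.*

*Proof.* Enlarge the cubes $Q_i$ of $Q$ slightly to disjoint closed cubes $Q_i'\subset Q^+$. Their union is a compact subset of the open set $\{p>0\}$, so its $p$-mass is less than one. Let $g$ be $M/n$ times a fixed smooth cutoff, supported in $Q^+$ and equal to one on every $Q_i'$.

*Deconvolution.* Since $N\ge nR^D$, we have $1/\alpha\ge D+1$, and hence $\int|u|^{1/2}|K(u)|\,du<\infty$. Write $K_R=R^DK(R\,\cdot)$ and $\mathcal Df=f-K_R*f$. Then
$$\|\mathcal Df\|_{C^j}\le C_jR^{-1/2}\|f\|_{C^{j+1}}.$$
For a large fixed $J$, put $\rho=\sum_{j=0}^{J-1}\mathcal D^jg$. This function is tame, has bounded $L^1$ norm, and tends uniformly to $p$ on each $Q_i'$. Telescoping gives
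$$nK_R*\rho=M+O(nR^{-J/2})\quad\text{on }Q.\tag{5}$$

*Discretization.* Let $a_i$ be the smallest first coordinate in $Q_i'$. On this cube, define the triangular map
$$T_i(z)=\Big(\int_{a_i}^{z_1}\rho(t,z_2,\dots,z_D)\,dt,\ z_2,\dots,z_D\Big).$$
It has Jacobian $\rho\ge c$, and both it and its inverse are tame. Place a key at each point of $Q_i'$ that $T_i$ maps into the lattice $S^{-1/D}\mathbb Z^D$. Altogether this uses $S(\sum_i\int_{Q_i'}p+o(1))<S$ keys. Put the remaining keys at distance at least one from $Q$.

Fix $q\in Q_i$. Take a fixed smooth cutoff $\zeta$, supported in the interior of $Q_i'$ and equal to one near $Q_i$. Define $\varphi$ by $\varphi(T_i(z))=\zeta(z)K(R(q-z))$, and extend it by zero. It has bounded support and derivatives of order $J$ of size $O(R^J)$. Thus $|\widehat\varphi(s)|\le C(R/|s|)^J$. For $J>D$, Poisson summation yields
$$\sum_{y\in S^{-1/D}\mathbb Z^D}\varphi(y)=S\int\zeta(z)K(R(q-z))\rho(z)\,dz+O(Sn^{-J/D}).$$

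Points with $\zeta\ne1$ are at distance at least $c$ from $q$. At these points the kernel is $O(R^{-1/\alpha})=O(1/N)$. The left side is therefore $F^*(q)+O(S/N)$, and the main term on the right is $nK_R*\rho(q)+O(S/N)$. Combine this with (5) and take $J$ large. ∎

**Proof of Theorem 1.** We may assume that exactly $r$ blocks are touched. Fix $q$, and condition on the attack and on the touched scores $y_1\le\dots\le y_r$. The other $L=B-r$ scores are still i.i.d., and by (4) their atoms have mass at most $2\delta$.

Put $u_i=\mathbb P(F(q)\le y_i)$. The $i$th touched block is selected when exactly $B_0+1-i$ untouched blocks precede it. Up to $O(B^2\delta)$, the probability of capture is
$$\sum_{i=1}^r\mathbb P\big(\operatorname{Bin}(L,u_i)=B_0+1-i\big).\tag{6}$$
When all $u_i=1/2$, this equals $\Pi(B,r)$.

For the upper bound, assume $r\le B_0$, since otherwise $\Pi=1$. The $i$th term is unimodal in $u_i$, with mode $z_i=(B_0+1-i)/L$. The $u_i$ are nondecreasing and the $z_i$ are decreasing. Hence the closed intervals with endpoints $u_i,z_i$ meet pairwise, and so share a point $u$. Replacing every $u_i$ by $u$ does not decrease (6). The derivative of the resulting sum is a positive multiple of
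$$[u(1-u)]^{B_0-r}\big((1-u)^r-u^r\big),$$
so the maximum is at $u=1/2$.

For the lower bound, replace $r$ blocks by copies of the decoy in Lemma 3. By (4), every $u_i$ is $1/2+O(1/(B\sqrt n))$. This changes each term of (6) from its value at $1/2$ by a factor $1+O(n^{-1/2})$. Since $B^2\delta=o(\Pi)$, integration over $q$ proves both bounds.

Give every decoy token the prescribed value. As $F^*>0$ on $Q$, the output at each captured query equals that value. ∎

## C Tracking the Median and the Proof of Theorem 2

Assume $B\ge N^\alpha$ and fix $\theta\in(0,1/10)$. Constants may now depend on $\theta$. A probability is *negligible* if it is smaller than every fixed power of $1/N$, uniformly over the deterministic objects under discussion.

The number of clean scores below a given curve fluctuates like a random walk. For that curve to be the median, this count must match a function of small total variation that the attacker controls. We show that such matches are rare.

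### C.1 Reduction to Polynomials

Consider a segment $q(t)=q_0+te_1/R$ in $Q$, where $0\le t\le\ell=B^{-\theta}$. Write $G_b(t)$ for the normalized scores *before* the attack, and $H(t,y)$ for $H(q(t),y)$.

Whatever its keys, a normalized score has $j$th derivative in $t$ bounded by $C_jN$. Take Taylor polynomials of a fixed degree $d\ge12/(\alpha\theta)$ and round their coefficients. This gives a deterministic family $\mathcal F$ of at most $N^C$ polynomials that approximates every possible normalized score within $\delta$ on $[0,\ell]$.

Call a clean block *regular* if $|G_b'|,|G_b''|\le\log N$ on $[0,\ell]$. At each point, these derivatives are $O(1)$ plus centered sums with variance $O(1)$ and summands $O(n^{-1/2})$. Bernstein's inequality on a grid of mesh $N^{-2}$ shows that irregularity has negligible probability.

Put $w=B^{-1/2}\log N$. For $f\in\mathcal F$, the set $\{t\in[0,\ell]:|f(t)|\le w\}$ has at most $d+1$ components. If a component $I$ has length at least $B^{-1/2}\log^2N$, call $(f,I)$ a *flat arc*. Markov's polynomial inequality, $\|f'\|_I\le2d^2\|f\|_I/|I|$ in the supremum norm, gives $|f'|\le2d^2/\log N$ on a flat arc. Define
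$$Z_f(t)=\#\{b:G_b(t)\le f(t)\},\qquad W_f(t)=Z_f(t)-BH(t,f(t)).$$

### C.2 Fluctuations of the Count

**Lemma 4.** *Fix an integer $J\ge1$. Let $(f,I)$ be a flat arc, and let $t_0<\dots<t_J$ be points of $I$ with gaps $\Delta_i=t_i-t_{i-1}\ge1/B$. For $a\ge1$,*
$$\mathbb P\big(|W_f(t_i)-W_f(t_{i-1})|\le a\text{ for all }i\big)\le\prod_{i=1}^J\frac{C_Ja}{\sqrt{B\Delta_i}}.$$

*Proof.* One block, with normalized score $G$, contributes a vector $\xi\in\{-1,0,1\}^J$ to the increments of $Z_f$. If the block is regular and $\xi\ne0$, then $|G(t_0)-f(t_0)|\le2\ell\log N$. By (3), $\mathbb P(\xi=0)\ge1/2$.

Let $t$ be the midpoint of the $i$th gap. For a sufficiently small fixed $\epsilon>0$, (3) and (4) give
$$\mathbb P\big(|G(t)-f(t)|\le\epsilon\Delta_i/8,\ |G'(t)|>\epsilon\big)\ge(c\epsilon-C\epsilon^2)\Delta_i-C\delta\ge c'\Delta_i.$$
For a regular block in this event, $(G-f)'$ has constant sign and magnitude at least $\epsilon/2$ throughout $I$. Then $G-f$ has exactly one zero in $I$, and it lies inside the $i$th gap. So for one of the two signs, $\mathbb P(\xi=\pm e_i)\ge p_i:=c\Delta_i$, where $\sum_ip_i\le1$.

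We can therefore generate each block's vector by first drawing a label. With probability $p_i$ the label is $i$, and $\xi$ is uniform on $\{0,\pm e_i\}$ with the sign just chosen. Otherwise the label is zero, and $\xi$ follows a residual law.

Condition on all labels and on the vectors labeled zero. If $L_i$ blocks have label $i$, the increments are now independent shifted copies of $\pm\operatorname{Bin}(L_i,1/2)$. The conditional probability in question is at most $\prod_iCa(1+L_i)^{-1/2}$. Since $L_i\sim\operatorname{Bin}(B,p_i)$,
$$\mathbb E(1+L_i)^{-J}\le\mathbb E\frac{J!}{(L_i+1)\cdots(L_i+J)}\le\frac{J!}{(Bp_i)^J}.$$
Hölder's inequality finishes the proof. ∎

**Lemma 5.** *Let $\Gamma=\sqrt B\log^2N$. Except with negligible probability, every flat arc $(f,I)$ and every function $V$ of total variation at most $\Gamma$ on $I$ satisfy*
$$|\{t\in I:|W_f(t)-V(t)|\le1\}|\le CB^{-1/2+3\theta}\log^2N.$$

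*Proof.* There are polynomially many flat arcs, so it suffices to treat one. Write $W=W_f$.

Put $\Lambda=\lceil B^\theta\rceil$ and $\lambda=B^{\theta^2}$. At level $j$, divide $I$ into $\Lambda^j$ equal intervals of length $\ell_j$. Stop at the last level $j^*$ with $\ell_j\ge1/B$, and set $a_j=\sqrt{B\ell_j}$. Then
$$j^*\le1/\theta,\qquad a_j=\sqrt\Lambda\,a_{j+1},\qquad1\le a_{j^*}\le\sqrt\Lambda.$$
We first show that two properties hold except with negligible probability.

*(i) On every level-$j$ interval, $W$ oscillates by at most $\lambda a_j$.*

By regularity and (3), a block's indicator differs at $t$ and $t'$ with probability at most $C(|t-t'|\log N+\delta)$. Bernstein's inequality and (4) give
$$|W(t)-W(t')|\le C\big(1+\sqrt{B|t-t'|}\big)\log^2N\tag{7}$$
for all pairs on a grid of mesh $1/B$.

Within distance $1/B$ of a grid point $t$, a regular block can change its indicator only if $|G_b(t)-f(t)|\le2B^{-1}\log N$. By (3) and Chernoff's bound, at most $\log^2N$ blocks satisfy this at each grid point. The centering term changes by $O(1)$ over that distance. Thus (7) holds throughout $I$, which proves (i).

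*(ii) For every level-$j$ interval with $j<j^*$, and every real $y$, at most $\lambda^2\sqrt\Lambda$ of its children have a left endpoint $t$ with $|W(t)-y|\le3\lambda a_{j+1}$.*

Count the increasing $(J+1)$-tuples of these $\Lambda$ endpoints whose successive $W$-increments have magnitude at most $6\lambda a_{j+1}$. By Lemma 4, their expected number is at most
$$\Lambda\Big(\sum_{i\le\Lambda}C_J\lambda/\sqrt i\Big)^J\le\Lambda(C_J'\lambda\sqrt\Lambda)^J.$$
A violation of (ii), for any $y$, produces at least $c_J(\lambda^2\sqrt\Lambda)^{J+1}$ such tuples. Its probability is therefore at most $C_J''\Lambda\lambda^{-J}$. There are $O(B)$ intervals, and $J$ is arbitrary, so (ii) follows.

The rest is deterministic. Fix $V$, let $E=\{t\in I:|W(t)-V(t)|\le1\}$, and let $U_j$ count the level-$j$ intervals that meet $E$.

Suppose $V$ has variation $v$ on one such interval. Its range there is covered by at most $1+v/a_{j+1}$ intervals of length $a_{j+1}$. For each child meeting $E$, (i) puts the value of $W$ at its left endpoint within $3\lambda a_{j+1}$ of the center of one of them. Applying (ii) and summing gives
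$$U_{j+1}\le\lambda^2\sqrt\Lambda\,(U_j+\Gamma/a_{j+1}).$$
Equivalently,
$$a_{j+1}U_{j+1}\le\lambda^2\big(a_jU_j+\sqrt\Lambda\,\Gamma\big).$$
Since $a_0U_0\le\sqrt B$ and $\lambda^{2j^*}\le B^{2\theta}$, we obtain $a_{j^*}U_{j^*}\le CB^{2\theta}\sqrt\Lambda\,\Gamma$. Hence
$$|E|\le a_{j^*}^2U_{j^*}/B\le CB^{2\theta-1}\Lambda\Gamma,$$
as required. ∎

### C.3 From Counts to Selected Blocks

A *plan* of size $r$ consists of a set $\mathcal A$ of $r$ *active* blocks and a polynomial $f_a\in\mathcal F$ for each of them. An attack *follows* the plan on the segment if two conditions hold. Each active block's new normalized score is within $\delta$ of $f_a$, and every other normalized score changes by at most $\delta$. Put $\beta=B^{-1/2+5\theta}$.

**Lemma 6.** *The following holds with probability at least $1-2/B$. For every plan of size $r\le\sqrt B$, there are a set $E$ and disjoint sets $E_1',\dots,E_B'$ in $[0,\ell]$, determined by the plan and the clean scores, with*
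$$|E|\le(r+1)\beta\ell,\qquad|E_b'|\le\beta\ell.$$
*Under any attack following the plan, and any tie rule, the block $b$ selected at a point $t\notin E$ is inactive and satisfies $t\in E_b'$.*

*Proof.* Let $T$ be the set of $t$ at which the clean normalized scores are pairwise more than $4\delta$ apart and
$$\#\{b:G_b(t)\le-w\}<B/2-3\sqrt B,\qquad\#\{b:G_b(t)\le w\}>B/2+3\sqrt B.$$
By (3), (4) and Hoeffding's inequality, $\mathbb P(t\notin T)\le CN^{-8}$. So with probability at least $1-2/B$, the conclusion of Lemma 5 holds and $|[0,\ell]\setminus T|\le\ell/B$. We work on this event.

Choose approximants $g_b\in\mathcal F$ to the clean scores $G_b$, and set $f_b=g_b$ for inactive blocks. The *surrogate order* at $t$ sorts the blocks by $f_b(t)$, breaking ties by index. Define
$$V_b(t)=B_0-\#\{a\in\mathcal A:a\text{ precedes }b\text{ in this order}\}+\#\{a\in\mathcal A:g_a(t)\le f_b(t)\},$$
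$$E_b=\{t\in T:|Z_{f_b}(t)-V_b(t)|\le1\}.$$

*Size of $E_b$.* Each comparison of two polynomials changes at most $2d$ times, so $V_b$ has variation at most $4dr$. Also $|V_b-B/2|\le r+1/2$, which forces $|f_b|\le w$ on $E_b$.

Since $H$ is tame and $H(t,0)$ is constant, $|\partial_tH(t,y)|\le C|y|$. On a flat arc, $f_b$ has variation at most $2dw$. Thus $BH(t,f_b(t))$ has variation $O(Bw)$ there, and $V_b(t)-BH(t,f_b(t))$ has variation at most $\Gamma$. Apply Lemma 5 to the flat arcs and add the lengths of the shorter components. This gives $|E_b|\le B^{-1/2+4\theta}=\beta\ell$.

*The surrogate median.* Let $E_b'$ be the set of $t\in T$ where $b$ is the median in the surrogate order. At such a point, the first two terms of $V_b$ count the inactive blocks that precede $b$. A block can contribute differently to $V_b$ and $Z_{f_b}$ only if its clean score is within $\delta$ of $f_b(t)$. There is at most one such block. Hence $E_b'\subset E_b$.

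*The true median.* Put $E=([0,\ell]\setminus T)\cup\bigcup_{a\in\mathcal A}E_a$, and fix $t\notin E$.

Suppose the selected block is active and is $i$th among the active blocks. Let $a$ be the $i$th active block in the surrogate order. Then $f_a(t)$ is within $\delta$ of the true normalized median. Exactly $B_0-(i-1)$ inactive blocks precede the selected block. So a block can contribute differently to $V_a$ and $Z_{f_a}$ only if its clean score is within $2\delta$ of $f_a(t)$. Again there is at most one. This gives $t\in E_a$, a contradiction.

The selected block $b$ is therefore inactive. So is the surrogate median $b'$, because $t\in E_{b'}'\subset E_{b'}$. The two median values differ by at most $2\delta$, whence $|G_b(t)-G_{b'}(t)|\le4\delta$. Since $t\in T$, we have $b=b'$. ∎

**Proof of Theorem 2.** The claim is trivial unless $1\le r\le\sqrt B$. On every segment, the attack follows a plan whose active blocks are the touched blocks. By Lemma 6, the expected captured fraction of the segment is at most $(r+1)\beta+2/B$.

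Within each cube of $Q$, cover every line parallel to $e_1$ by such segments, with overlap at most two. Fubini's theorem and the bounded density of $\nu$ give $\operatorname{cap}\le Cr\beta$. Take $5\theta\le\eta$. ∎

## D Proof of Theorem 3

**(a)** If $m\ge B$, put an outlier in every block. Otherwise, for large $N$ we have $m^*=S\sqrt B$. Apply Theorem 1 with $r=\lfloor m/S\rfloor$. Then $r/\sqrt B\to\infty$, and Chebyshev's inequality gives $\Pi(B,r)\ge1-B/r^2\to1$.

**(b)** We may assume $m\le B/4$ and condition on the attack. Let it touch $r\le m$ blocks, and put $L=B-r$.

Fix $q$ and a touched block $b$, and condition on the other touched scores. If $b$ has normalized score $y$, let $v(y)$ count the other touched blocks that precede it. For $b$ to be selected, exactly $j=B_0-v(y)$ untouched blocks must precede it. Note that $j/L\in[1/3,2/3]$.

Put $u(y)=\mathbb P(G(q)\le y)$ and $\Delta(y)=Lu(y)-B_0+v(y)$. We have
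$$\mathbb P(\operatorname{Bin}(L,u)=j)=\mathbb P(\operatorname{Bin}(L,j/L)=j)\,e^{-L\,\mathrm{KL}(j/L\,\|\,u)}.$$
Stirling's formula and Pinsker's inequality therefore bound the conditional probability of selecting $b$ by
$$CB^{-1/2}e^{-2\Delta(y)^2/B}+CB\delta.\tag{8}$$

At most $2m/S$ blocks contain more than $S/2$ outliers. By (8), they contribute at most $Cm/(S\sqrt B)$ in total.

Any other touched block has at least $S/2$ clean keys, so its normalized score obeys (3). Choose a constant $C_0$ with $u(-C_0)\le1/4$ and $u(C_0)\ge3/4$. For $|y|>C_0$ we have $|\Delta(y)|\ge L/12$, and (8) is $O(1/B)$. For $-C_0\le y<y'\le C_0$, Lemma 2 and the monotonicity of $v$ give
$$\Delta(y')-\Delta(y)\ge cB(y'-y)-1.$$
For an integer $i\ge1$, the scores in this range with $|\Delta(y)|\le i\sqrt B$ thus lie in an interval of length $Ci/\sqrt B$. By (3), this interval has probability at most $Ci/\sqrt B$. Averaging (8) bounds the probability of selecting $b$ by
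$$\frac CB\Big(1+\sum_{i\ge1}ie^{-2(i-1)^2}\Big)\le\frac{C'}B.$$
Summing over touched blocks gives $\operatorname{cap}\le Cm/B+Cm\sqrt B/N$.

**(c)** The set $\mathcal P$ of touched blocks is independent of the clean keys and has size at most $m$. Relabel the blocks by an independent uniform permutation. The clean scores remain i.i.d., and $\mathcal P$ becomes a uniform subset of its size, independent of them. Lemma 6 still applies, since it allows any tie rule.

Fix a segment and condition on clean scores for which Lemma 6 holds. For a fixed plan of size $r\le\sqrt B$, put
$$\Sigma=\sum_{b\in\mathcal P}|E_b'|/\ell.$$
This sum is sampled without replacement from $B$ numbers in $[0,\beta]$ whose total is at most one. Its exponential moments are at most those for sampling with replacement [12, Theorem 4]. Hence $\mathbb Ee^{\Sigma/\beta}\le e^{2m/(B\beta)}$, and
$$\mathbb P(\Sigma>2m/B+\beta z)\le e^{-z}.$$

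There are at most $(B|\mathcal F|)^r\le N^{Cr}$ plans of size $r$. Take $z=C'(r+1)\log N$ and a union bound over all plans and sizes. Except with probability $O(1/B)$, every attack following a plan of size $r$ captures at most the fraction
$$2m/B+C(r+1)\beta\log N\tag{9}$$
of the segment. This bound is trivially true for $r>\sqrt B$ as well.

Now call a block active if one of its inserted or deleted keys lies within $B^\theta/R$ of the segment. By the rapid decay of $K$, every other normalized score changes by at most $2S\sup_{|u|\ge B^\theta}|K(u)|\le\delta$. The attack therefore follows a plan with this active set.

There are at most $2m$ inserted or deleted keys. Averaged over the segments used in the proof of Theorem 2, the number of active blocks is at most $Cm(B^\theta/R)^D$. Average (9) and choose $(D+5)\theta<\eta$. ∎

## E Proof of Proposition 1

**(a)** Let $w_j=K(R(q-k_j))$ and let $h$ be the ordinary attention output. Use primes for the same quantities after the attack. Since $\sum_jw_j'(v_j'-h')=0$,
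$$\Big(\sum_jw_j\Big)(h-h')=\sum_{j\in\mathcal O}\big[w_j(v_j-h')-w_j'(v_j'-h')\big].$$
The right side has norm at most $2\sum_{j\in\mathcal O}(w_j+w_j')$, whose $\nu$-integral is at most $CmR^{-D}$. For each $q\in Q$, Chernoff's bound gives $\sum_jw_j\ge cNR^{-D}$ except with probability $e^{-cn}$. On the exceptional event, use $\|h-h'\|\le2$.

**(b)** At least $B/2$ ranks are eligible, and at each query at most $r$ of them belong to touched blocks. This gives $\operatorname{cap}\le2r/B$. At least $B/4$ estimates lie weakly on each side of the selected one. If fewer than $B/4$ have error above $\epsilon$, the selected estimate lies between two estimates with error at most $\epsilon$. ∎
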